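# Sharp Computational-Statistical Tradeoffs for Robust Learning of Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A balanced tree-structured distribution on $d$ variables can be learned in polynomial time from $\widetilde O(d)$ samples if the data are clean, and also if the data contain outliers but the tree is known. Cheng, Diakonikolas, Kane and Stewart (2018), who proved the second statement, asked whether their guarantee extends to unknown graphs. We show that for statistical query algorithms it does not, and we determine what replaces it at every computational budget. With $n$ samples, a fraction $\varepsilon$ of outliers and budget $d^{O(t)}$, the total variation error is, up to logarithmic factors,
$$\varepsilon+\sqrt{d/n}+\big(\varepsilon^2d^2/(tn)\big)^{1/4}.$$
An explicit algorithm attains this rate for every $1\le t\le d$. The matching lower bound is unconditional in the oracle model, already holds when the graph is a perfect matching, and has a counterpart for low-degree polynomial tests. Thus a polynomial budget requires $\widetilde\Theta(d^2)$ samples although $\widetilde O(d)$ samples determine the model, and dividing the sample size by $t$ costs a budget of $\exp(\widetilde\Theta(t))$.

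## 1 Introduction

How many samples does an efficient algorithm need in order to fit a graphical model whose graph is unknown, if some of the samples are corrupted? Trees are the natural place to ask, since each of the two difficulties is harmless there in isolation.

- Without outliers, the algorithm of Chow and Liu (1968) learns an unknown tree model to total variation error $\alpha$ from $\widetilde O(d/\alpha^2)$ samples (Daskalakis and Pan, 2021; Bhattacharyya et al., 2021).
- With a fraction $\varepsilon$ of outliers and a known graph, Cheng et al. (2018) learn balanced Bayesian networks of bounded in-degree to error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. They use polynomial time and a nearly optimal number $\widetilde O(d/\varepsilon^2)$ of samples.

Cheng et al. (2018) pose the extension of their result to unknown graphs as an open problem. There is no statistical obstacle, because a tree is described by $O(d\log d)$ bits.

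We show that there is a computational obstacle, and we measure it. An algorithm that makes $T$ queries to an oracle calibrated to $n$ samples incurs error at least a constant times
$$\min\Big\{1,\ \varepsilon+\sqrt{\frac dn}+\Big(\frac{\varepsilon^2d^2}{n\log T}\Big)^{1/4}\Big\}. \tag{1.1}$$
Conversely, for each $t\in[d]$ we give an algorithm that runs in time $\mathrm{poly}(n)\,d^{O(t)}$ on adversarially corrupted samples and has error at most a constant times
$$\Delta_t=\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\frac{d\log d}{n}}+\Big(\frac{\varepsilon^2d^2\log d}{tn}\Big)^{1/4}. \tag{1.2}$$
For $T=d^{\Theta(t)}$ the two bounds agree up to logarithmic factors. In particular, the accuracy of Cheng et al. (2018) costs $\widetilde\Theta(d^2/\varepsilon^2)$ samples at a polynomial budget. This is the order needed for an Ising model on the complete graph.

The lower bound hides a perfect matching of weakly correlated pairs and lets the outliers cancel every pairwise correlation. What remains is a faint fourth-order signal, which a single query can see for only a tiny fraction of the matchings. The upper bound alternates between the Chow–Liu algorithm and the removal of outliers. Its main ingredient is a representation of the log-likelihood ratio of two arbitrary trees by features that depend on only one of them.

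### 1.1 Related Works

Devroye et al. (2020) and Brustle et al. (2020) bound the sample complexity of learning graphical models without regard to running time. Cheng and Lin (2021) accelerate robust learning on a known graph. For unknown graphs, Diakonikolas et al. (2021) robustly learn Ising models under Dobrushin's condition from $\widetilde O(d^2/\varepsilon^2)$ samples; see also Prasad et al. (2020). That class has order $d^2$ parameters, and it excludes many trees with vertices of high degree. Boix-Adserà et al. (2021) learn tree Ising models robustly in local total variation, which controls small marginals and not the joint law. We know of no earlier lower bound showing a polynomial sample gap for robust learning of trees.

The closest lower bounds are those of Diakonikolas et al. (2017), who use outliers that cancel low moments to obtain quadratic gaps for robust sparse mean estimation and robust covariance estimation. We use the same device. Their sparse mean bound never exceeds the dimension, and their covariance instances are not sparse graphical models. Diakonikolas et al. (2022) show that the factor $\sqrt{\log(1/\varepsilon)}$ is necessary for efficient statistical query algorithms, even for product distributions.

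Our oracle descends from Kearns (1998) and Feldman et al. (2017). From Wang et al. (2015) we take the practice of charging the tolerance for the number of queries, and the $\chi^2$ bound on the set of alternatives that one query can distinguish. They apply these to detecting a matching when every potential edge has its own independent observation. Here only the vertices are observed. The passage from moments of pairwise correlations to query and low-degree bounds follows Brennan et al. (2021).

Our algorithm uses filtering (Diakonikolas et al., 2016), conditionally centered features (Cheng et al., 2018), and a sparsity-constrained semidefinite program (Balakrishnan et al., 2017). Trading samples for time by enumerating $t$ coordinates is known from sparse principal component analysis (Holtzman et al., 2020; Ding et al., 2024).

## 2 Background

**Tree Models:** A distribution $P$ on $[k]^d$ is a tree model if $P(x)=\prod_w P(x_w\mid x_{w^-})$ for some rooted spanning tree of $[d]$, where $w^-$ is the parent of $w$. The root has a dummy parent whose value is always $1$. Let $\mathcal T(c)$ be the class of tree models whose conditional probabilities are all at least $c$. This is the balance condition of Cheng et al. (2018). It allows forests and arbitrary degrees. It implies $k\le1/c$ and $P(X_u=a,X_v=b)\ge c^2$ for all $u\ne v$ and all $a,b$.

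**Contamination:** Throughout, $0<\varepsilon\le1/4$ and $d\ge40$. For upper bounds, an adversary inspects $n$ independent samples from $P$ and replaces at most $\varepsilon n$ of them. For lower bounds we use a weaker adversary, who only chooses a mixture $O=(1-\varepsilon)P+\varepsilon P_{\rm out}$. We call $O$ a contamination of $P$.

**Notation:** For a measure $\nu$, write $\nu(f)=\int f\,d\nu$. Logarithms are natural. Constants hidden in $\lesssim$ and $O(\cdot)$, and constants denoted by $C$, depend only on $c$. Running times count arithmetic operations and evaluations of elementary functions at unit cost.

## 3 Oracle Computational Model

**Definition 3.1.** An oracle for $O$ of precision $N\ge1$ answers each query $q:[k]^d\to[-1,1]$ with a number that differs from $O(q)$ by at most
$$\max\Big\{1/N,\ \sqrt{\mathrm{Var}_O(q)/N}\Big\}.$$
An algorithm with budget $T$ makes at most $T$ queries. It may be adaptive and randomized, and its other computation is unrestricted.

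There are two ways to relate $N$ to a sample size $n$. With $N=n$, the oracle is at least as accurate as $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). With $N=n/\log T$, its tolerance is the one that Bernstein's inequality and a union bound give for $T$ fixed sample averages, up to constants (Wang et al., 2015). The choices differ by a logarithm for polynomial budgets, while for larger budgets only the second reflects what $n$ samples can deliver. We prove the lower bound for every $N$.

## 4 Computational Lower Bound

We first describe the hard instances, and then derive two lower bounds from a single moment estimate.

### 4.1 Hidden Matchings

Let $m=\lfloor d/2\rfloor$ and let $U$ be uniform on $\{\pm1\}^d$. Name the first $2m$ coordinates $x_1,\dots,x_m,y_1,\dots,y_m$. For a permutation $\sigma$ of $[m]$ and $a\in[-1,1]$, define
$$\frac{dP_{\sigma,a}}{dU}=\prod_{i=1}^m\big(1+a\,x_iy_{\sigma(i)}\big).$$
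The target is $P_{\sigma,\rho}$, and the observed distribution $O_\sigma$ comes from one of two families.

(i) For $r\in(0,1]$, set $\rho=\varepsilon\sqrt r/(1-\varepsilon)$ and $O_\sigma=(1-\varepsilon)P_{\sigma,\rho}+\varepsilon P_{\sigma,-\sqrt r}$.

(ii) For $r\in(0,1/9]$, set $\rho=\sqrt r$ and $O_\sigma=P_{\sigma,\rho}$.

In both families $\rho\le1/3$, so $P_{\sigma,\rho}\in\mathcal T(1/3)$, and $O_\sigma$ is a contamination of it. Put $L_\sigma=dO_\sigma/dU$ and $\chi(\sigma,\sigma')=U(L_\sigma L_{\sigma'})-1$.

**Lemma 4.1.** We have $\chi\ge0$. Let $j\ge1$ be an integer, let $s=5\max\{j,\log d\}$, and suppose $r\le1/s$. For independent uniform $\sigma,\sigma'$,
$$(\mathbb E\chi^j)^{1/j}\le\begin{cases}4e\,\varepsilon^2r^2s^2&\text{in family (i)},\\ e\,rs&\text{in family (ii)}.\end{cases}$$

*Proof.* The correlation is controlled by the number of cycles of $\sigma^{-1}\sigma'$. The details are in §7.1. ∎

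The outliers turn the factor $r$ into $r^2$, which is the source of the quadratic gap. The targets nevertheless remain far apart.

**Lemma 4.2.** Let $\Delta(\rho)=\frac17\min\{1,\rho\sqrt{m/2}\}$. Then $\mathrm{TV}(P_{\sigma,\rho},U)\ge\Delta(\rho)$. Moreover, any distribution $Q$ satisfies $\mathrm{TV}(Q,P_{\sigma,\rho})<\Delta(\rho)/2$ for at most a fraction $1/20$ of the permutations.

*Proof.* The proof is in §7.2. ∎

### 4.2 Oracle Lower Bound

**Theorem 4.3.** Let $T\ge d$ and $N\ge1$. Consider any algorithm with budget $T$ that outputs a distribution $\widehat Q$ on $\{\pm1\}^d$. There are $P\in\mathcal T(1/3)$, a contamination $O$ of $P$, and an oracle for $O$ of precision $N$ such that, with probability at least $1/2$,
$$\mathrm{TV}(\widehat Q,P)\gtrsim\min\Big\{1,\ \varepsilon+\sqrt{\frac d{N\log T}}+\Big(\frac{\varepsilon^2d^2}{N\log^2T}\Big)^{1/4}\Big\}.$$

*Proof.* For most matchings, the oracle may answer every query as though the data were uniform. The details are in §7.3. ∎

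Taking $N=n/\log T$ gives (1.1). The output need not be a tree model. The instances behind the last term are ferromagnetic Ising models of maximum degree one with no external field, and they are Bayesian networks in a known vertex order. That term therefore applies to every model class containing them.

### 4.3 Low-Degree Lower Bound

A robust learner with small error can tell clean uniform data from contaminated data of a target far from uniform. Polynomials of degree $t$ fail at this task at the scale given by (1.1).

**Theorem 4.4.** Let $t\ge\log^2d$ be an integer, let $\delta\in(0,1]$, and suppose $\varepsilon\ge\sqrt{t/n}$. In family (i), take $r=\delta/(40\varepsilon\sqrt{tn})$. Then for every $\sigma$,
$$\mathrm{TV}(P_{\sigma,\rho},U)\gtrsim\min\big\{1,\ \sqrt\delta\,(\varepsilon^2d^2/(tn))^{1/4}\big\},$$
while every polynomial $f$ of degree at most $t$ in the $nd$ observed bits satisfies
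$$\big|\mathbb E_\sigma O_\sigma^{\otimes n}(f)-U^{\otimes n}(f)\big|\le\delta\sqrt{\mathrm{Var}_{U^{\otimes n}}(f)}.$$

*Proof.* The proof is in §7.4. ∎

The condition on $\varepsilon$ loses nothing. When it fails, $(\varepsilon^2d^2/(tn))^{1/4}$ is smaller than $\sqrt{d/n}$.

## 5 Upper Bounds

To certify a fitted model $Q$, the algorithm must rule out outliers in the direction $\log(P/Q)$ without knowing the tree of $P$. We construct a convex family of scores that covers all such directions.

### 5.1 Features of a Fitted Tree

For a tree model $Q$, define the innovations
$$Z_w(x)=\mathbf e(x_w)-Q(\cdot\mid x_{w^-})\in\mathbb R^k,$$
where $\mathbf e(a)$ is the $a$-th standard basis vector. Under $Q$ they are martingale differences in any order that puts parents before children. To each vertex $w$ we attach a group of $k^2d$ features,
$$\mathbb 1\{x_{w^-}=a\}\,Z_{w,b}\qquad\text{and}\qquad Z_{u,a}Z_{w,b}\quad(u\ne w),\qquad a,b\in[k].$$
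We call them edge features and pair features. Each is bounded by one and depends on at most four coordinates. Let $\varphi=\varphi^Q$ be the vector of all features.

For a coefficient vector $\beta$ with groups $\beta_w$, put $\|\beta\|_{1,2}^2=\sum_w\|\beta_w\|_1^2$. For a matrix $V$ indexed by features, put $h_V=\varphi^\top V\varphi$, and let $\|V_{ww}\|_1$ be the sum of the absolute entries of its diagonal block for group $w$.

**Lemma 5.1.** Let $P,Q\in\mathcal T(c)$, possibly on different trees, and let $D=\mathrm{KL}(P\|Q)$. Then
$$\log(P/Q)=\langle\beta,\varphi^Q\rangle+R,\qquad\text{where}\quad\|\beta\|_{1,2}^2\lesssim D\quad\text{and}\quad\|R\|_\infty\lesssim D.$$

*Proof.* We expand each edge that $Q$ misses along a path of edges shared by the two trees. These paths are disjoint. The details are in §7.5. ∎

**Lemma 5.2.** If $V\succeq0$ and $\sum_w\|V_{ww}\|_1\le1$, then $Q(e^{h_V/384})\le2$.

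*Proof.* Pair features in which $u$ comes after $w$ are not martingale differences at $w$, so we decouple them first. The details are in §7.6. ∎

### 5.2 Algorithm

Fix $t\in[d]$ and split the vertices into $B=\lceil d/t\rceil$ blocks of size at most $t$. Let $\mathcal N$ be the set of vectors $\beta$ that

- are supported on the groups of a single block, with at most one nonzero entry per group;
- have entries in $(2\sqrt t)^{-1}\mathbb Z$ and Euclidean norm at most one.

Then $|\mathcal N|=d^{O(t)}$. Define
$$\mathcal V=\Big\{V\succeq0:\ \sum_w\|V_{ww}\|_1\le1,\quad V\in4B\cdot\mathrm{conv}\{\beta\beta'^\top:\beta,\beta'\in\mathcal N\}\Big\}.$$
The first constraint controls tails, and the second controls sampling error. The set is a relaxation, in the sense that
$$\|\beta\|_{1,2}\le1\quad\Longrightarrow\quad\beta\beta^\top\in\mathcal V. \tag{5.1}$$
To see this, take a vector supported on one block with $\|\cdot\|_{1,2}$-norm at most one. It is an average of vectors with one entry per group and the same group norms. Rounding these toward zero moves them by at most $1/2$ in Euclidean norm, so they lie in $2\,\mathrm{conv}\,\mathcal N$ by (F5) in §7.8. Cauchy–Schwarz over the blocks now gives $\beta\in2\sqrt B\,\mathrm{conv}\,\mathcal N$, and (5.1) follows.

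Set
$$\omega=d\sqrt{\frac{\log d}{tn}},\qquad\lambda_0=\varepsilon\log(1/\varepsilon)+\omega,\qquad L=384\log(1/\varepsilon),$$
and let $C_1$ be a large constant. Given observations $Y_1,\dots,Y_n$, start from weights $p_i=1$ and repeat the following steps.

1. Let $\mu$ put mass $p_i/n$ at each $Y_i$. Use the Chow–Liu algorithm to find a tree model $Q$ maximizing $\mu(\log Q)$.
2. Find $V^*\in\mathcal V$ that maximizes $\Lambda(V)=\mu(h_V)-Q(h_V)$ to within $\lambda_0$.
3. If $\Lambda(V^*)\le C_1\lambda_0$, return $Q$.
4. Otherwise, let $s_i=(h_{V^*}(Y_i)-L)_+$ and multiply each positive $p_i$ by $1-s_i/\max_{j:p_j>0}s_j$.

If a step is undefined, return the uniform distribution.

**Theorem 5.3.** Let $P\in\mathcal T(c)$ and $t\in[d]$. The algorithm runs in time $\mathrm{poly}(n)\,d^{O(t)}$. With probability at least $1-1/d$, whatever the adversary does, it returns a tree model $Q$ with
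$$\mathrm{TV}(P,Q)\lesssim\Delta_t,$$
where $\Delta_t$ is defined in (1.2). There is a constant $c_0>0$, depending only on $c$, such that on the same event $\mathrm{KL}(P\|Q)\lesssim\Delta_t^2$ whenever $\Delta_t\le c_0$.

*Proof.* A small value of $\Lambda(V^*)$ certifies $Q$. A large value makes step 4 remove more corrupted weight than clean weight. The details are in §7.7. ∎

## 6 Computational and Statistical Phase Transition

Fix a target error $\alpha$ between a large constant times $\varepsilon\sqrt{\log(1/\varepsilon)}$ and a small constant. By Theorems 4.3 and 5.3, the critical sample size at budget $d^{\Theta(t)}$ is
$$n=\widetilde\Theta\Big(\frac d{\alpha^2}+\frac{\varepsilon^2d^2}{t\,\alpha^4}\Big). \tag{6.1}$$
Ignoring logarithmic factors, there are three regimes.

(i) If $n\ll d/\alpha^2$, no estimator succeeds. This is the standard bound for product distributions; see Fact 4 of Cheng et al. (2018).

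(ii) If $d/\alpha^2\ll n\ll\varepsilon^2d^2/\alpha^4$, learning is possible, and the logarithm of the required budget is $\varepsilon^2d^2/(n\alpha^4)$.

(iii) If $n$ exceeds both thresholds, polynomial time suffices.

At the accuracy of Cheng et al. (2018), formula (6.1) reads $\widetilde\Theta(d^2/(t\varepsilon^2))$. Regime (ii) then spans a factor of $d$ in sample size. It disappears if the tree is revealed or the outliers are removed.

The lower bounds concern oracle algorithms and low-degree tests, whereas the upper bound is an ordinary algorithm acting on samples. We do not claim hardness for all polynomial-time algorithms, and we have not optimized the logarithmic factors or the dependence on $c$.

## 7 Proof of Theoretical Results

We prove the results in the order stated. The standard facts (F1)–(F5) are collected in §7.8.

### 7.1 Proof of Lemma 4.1

Expanding the product gives
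$$L_\sigma=\sum_{S\subseteq[m]}a_{|S|}\prod_{i\in S}x_iy_{\sigma(i)}.$$
In family (ii), $a_l=r^{l/2}$. In family (i), $a_l=(1-\varepsilon)\rho^l+\varepsilon(-\sqrt r)^l$. There $a_1=0$, and $|a_l|\le2\varepsilon r^{l/2}$ for $l\ge2$, because $(1-\varepsilon)\rho=\varepsilon\sqrt r$ and $\rho\le\sqrt r$. By orthogonality of characters,
$$\chi(\sigma,\sigma')=\sum_{S\ne\emptyset:\ \sigma(S)=\sigma'(S)}a_{|S|}^2\ge0.$$
The sets in this sum are the nonempty unions of cycles of $\sigma^{-1}\sigma'$. Let $K$ be the number of cycles.

In family (i), a single cycle contributes at most $4\varepsilon^2r^2$, and a union of $l\ge2$ cycles contributes at most $4\varepsilon^2r^l$. Since $\binom Kl\le\binom K2\binom{K-2}{l-2}$,
$$\chi\le4\varepsilon^2\Big[Kr^2+\sum_{l\ge2}\binom Klr^l\Big]\le4\varepsilon^2r^2K^2e^{rK}.$$
In family (ii), $\chi\le(1+r)^K-1\le rKe^{rK}$.

The number of cycles of a uniform permutation is a sum of independent Bernoulli$(1/i)$ variables, $i\in[m]$. Hence $\mathbb E2^K=m+1\le d$. For $b\in\{1,2\}$, the bounds $K\le se^{K/s}$ and $r\le1/s$ give $(K^be^{rK})^j\le s^{bj}e^{3jK/s}$. As $3j/(s\log2)\le1$, Jensen's inequality gives
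$$\mathbb Ee^{3jK/s}\le d^{\,3j/(s\log2)}\le e^j.$$
Both claims follow. ∎

### 7.2 Proof of Lemma 4.2

We first compare $J$ independent signs of mean $\rho$ with $J$ uniform signs. Let $\Sigma$ be the sum of the signs, and put $z=\min\{1,\rho\sqrt J\}$. Choose $\theta\in(0,\pi/2)$ with $\tan\theta=z/(\rho J)\le J^{-1/2}$.

For uniform signs, $\sin(\theta\Sigma)$ has mean zero. For biased signs its mean is
$$\mathrm{Im}(\cos\theta+\mathrm i\rho\sin\theta)^J\ge(1+1/J)^{-J/2}\sin\big(J\arctan(z/J)\big)\ge\frac z{2\sqrt e}.$$
So the two laws are at total variation distance at least $z/7$. Applying this to the $m$ signs $x_iy_{\sigma(i)}$ proves the first claim.

Now suppose $\sigma^{-1}\sigma'$ has $K\le m/2$ cycles. Delete one index from each cycle, and let $S_0$ be the set of remaining indices. Under $P_{\sigma,\rho}$, the signs $x_iy_{\sigma(i)}$, $i\in S_0$, are independent with mean $\rho$. Under $P_{\sigma',\rho}$ they are jointly uniform, since no nonempty subset of $S_0$ is a union of cycles. Therefore $\mathrm{TV}(P_{\sigma,\rho},P_{\sigma',\rho})\ge\Delta(\rho)$.

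If $Q$ is at distance less than $\Delta(\rho)/2$ from $P_{\sigma,\rho}$, every $\sigma'$ with the same property must thus have $K>m/2$. The fraction of such $\sigma'$ is at most $(m+1)2^{-m/2}$, which is below $1/20$ for $m\ge20$. ∎

### 7.3 Proof of Theorem 4.3

It suffices to prove a lower bound for each of the three terms.

For the first term, let $P'=(1-\varepsilon)U+\varepsilon U(\cdot\mid x_1=1)$. It belongs to $\mathcal T(1/3)$ and is a contamination both of $U$ and of itself. Since $\mathrm{TV}(U,P')=\varepsilon/2$, for one of these two targets the error is at least $\varepsilon/4$ with probability at least $1/2$.

For the other terms, let $j=\lceil\log(40T)\rceil$ and $s=5j$, so that $s\asymp\log T$ and $j\ge\log d$. Consider either of the following choices:

- family (ii) with $r=1/(161Ns)$;
- family (i) with $r=1/(26\varepsilon s\sqrt N)$, provided that $\varepsilon\ge1/(26\sqrt N)$.

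In both cases $r\le1/s$, and Lemma 4.1 gives
$$e^2(\mathbb E\chi^j)^{1/j}\le1/(8N). \tag{7.1}$$

**One query distinguishes few matchings.** For any real function $q$, define
$$\mathcal C(q)=\Big\{\sigma:\ |O_\sigma(q)-U(q)|>\sqrt{\mathrm{Var}_U(q)/(8N)}\Big\}.$$
Suppose $\mathcal C(q)$ contains a fraction $p\ge1/(40T)$ of all permutations. Then $q$ is not constant. Let $z_\sigma$ be the sign of $O_\sigma(q)-U(q)$. Apply Cauchy–Schwarz in $L^2(U)$ to $q-U(q)$ and the average of $z_\sigma(L_\sigma-1)$ over $\mathcal C(q)$. Using $\chi\ge0$ and then Hölder's inequality, we get
$$\frac1{8N}<\mathbb E\big[\chi\mid\sigma,\sigma'\in\mathcal C(q)\big]\le\big(p^{-2}\,\mathbb E\chi^j\big)^{1/j}\le e^2(\mathbb E\chi^j)^{1/j}.$$
This contradicts (7.1). Hence $p<1/(40T)$ for every $q$.

**The uniform answer is legal.** For a query $q$, put $q'=(q-U(q))^2$ and $v=\mathrm{Var}_U(q)$. Let $\sigma\notin\mathcal C(q)\cup\mathcal C(q')$. The answer $U(q)$ differs from $O_\sigma(q)$ by at most $\sqrt{v/(8N)}$. If $v\le8/N$, this is at most $1/N$. Otherwise, since $\mathrm{Var}_U(q')\le4v$,
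$$\mathrm{Var}_{O_\sigma}(q)=O_\sigma(q')-\big(O_\sigma(q)-U(q)\big)^2\ge v-\sqrt{\frac v{2N}}-\frac v{8N}\ge\frac v2.$$
In both cases $U(q)$ is a legal answer for $O_\sigma$.

**Conclusion.** Let the oracle for $O_\sigma$ return $U(q)$ whenever this is legal, and $O_\sigma(q)$ otherwise. Fix the algorithm's randomness and run it with the answers $U(q)$. This determines at most $T$ queries $q_i$ and an output $Q_0$, none of which depend on $\sigma$.

The sets $\mathcal C(q_i)$ and $\mathcal C(q_i')$ together contain at most a fraction $1/20$ of the permutations. For every other $\sigma$, the actual run also outputs $Q_0$. By Lemma 4.2, the error is at least $\Delta(\rho)/2$ for a fraction at least $9/10$ of the permutations. Averaging over the randomness, some $\sigma$ forces this error with probability at least $9/10$.

Family (ii) has $\rho^2\asymp1/(N\log T)$, which gives the second term. Family (i) has $\rho^2\ge\varepsilon^2r\asymp\varepsilon/(\sqrt N\log T)$, which gives the third. If $\varepsilon<1/(26\sqrt N)$, the third term is at most the second. ∎

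### 7.4 Proof of Theorem 4.4

The separation follows from Lemma 4.2 and $\rho^2\ge\varepsilon^2r$. The likelihood ratio of $\mathbb E_\sigma O_\sigma^{\otimes n}$ with respect to $U^{\otimes n}$ equals
$$\sum_{I\subseteq[n]}\mathbb E_\sigma\prod_{i\in I}\big(L_\sigma(Y_i)-1\big).$$
The summands are orthogonal, and the one indexed by $I$ has squared norm $\mathbb E\chi^{|I|}$. A monomial of degree at most $t$ involves at most $t$ samples, so it is orthogonal to all summands with $|I|>t$. By Cauchy–Schwarz, it suffices to show that $\sum_{j=1}^t\binom nj\mathbb E\chi^j\le\delta^2$.

For $j\le t$, the number $s_j=5\max\{j,\log d\}$ satisfies $s_j\le5t$ and $s_j^2/j\le25t$. Also $r\le1/(40t)$, so Lemma 4.1 applies and gives
$$\binom nj\mathbb E\chi^j\le\Big(\frac{en}j\cdot4e\,\varepsilon^2r^2s_j^2\Big)^j\le\big(100e^2\varepsilon^2r^2nt\big)^j\le(\delta^2/2)^j.$$
Summing over $j$ finishes the proof. ∎

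### 7.5 Proof of Lemma 5.1

Put $\gamma=1-c^2$. Under $P$ or $Q$, the conditional law of one coordinate given another is a column-stochastic matrix with entries at least $c^2$. Such a matrix is a mixture of a matrix with identical columns, with weight $c^2$, and another stochastic matrix. It therefore shrinks the $\ell_1$ norm of zero-sum vectors by a factor $\gamma$. By convexity and data processing, it also shrinks mutual information by a factor $\gamma$.

Let $E_P$ be the set of undirected edges that lie only in the tree of $P$, and define $E_Q$ likewise. The remaining edges form the *common forest*. In this proof $w^-$ always denotes the parent in the tree of $Q$, and $K_w$ is the matrix $Q(x_w\mid x_{w^-})$. For a pair $e=\{u,v\}$, let $\theta_e^2$ be the mutual information of $X_u$ and $X_v$ under $P$.

**Step 1: the discrepancies are square summable.** Let $\kappa_w$ be the mean under $P$ of $\mathrm{KL}\big(P(X_w\in\cdot\mid X_{w^-})\,\|\,Q(X_w\in\cdot\mid X_{w^-})\big)$. The two tree factorizations give
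$$D=\sum_{e\in E_P}\theta_e^2-\sum_{e\in E_Q}\theta_e^2+\sum_w\kappa_w.$$
By (F1), there is a bijection $\pi:E_Q\to E_P$ such that $\pi(e)$ lies on the path joining the ends of $e$ in the tree of $P$. That path has at least two edges, so $\theta_e^2\le\gamma\theta_{\pi(e)}^2$. Consequently,
$$\sum_{e\in E_P\cup E_Q}\theta_e^2+\sum_w\kappa_w\lesssim D. \tag{7.2}$$

If $\{w^-,w\}$ is a common edge, let $A_w$ be the matrix $P(x_w\mid x_{w^-})$. Otherwise, including at the root, let every column of $A_w$ be the marginal $P_w$. Let $a_w$ be the largest absolute entry of $A_w-K_w$. Pinsker's inequality, balance and (7.2) give
$$\sum_wa_w^2\lesssim D. \tag{7.3}$$
With $\iota_{uv}=\log\frac{P_{uv}(x_u,x_v)}{P_u(x_u)P_v(x_v)}$, we have the identity
$$\log\frac PQ=\sum_w\log\frac{A_w(x_w\mid x_{w^-})}{K_w(x_w\mid x_{w^-})}+\sum_{e\in E_P}\iota_e.$$
It suffices to represent each of the two sums in the required form.

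**Step 2: the first sum.** Put $g_w(a,b)=A_w(b\mid a)/K_w(b\mid a)-1=O(a_w)$. The ratios are bounded away from zero, so the $w$-th summand is $g_w(x_{w^-},x_w)+O(a_w^2)$. Since $\sum_bK_w(b\mid a)g_w(a,b)=0$,
$$g_w(x_{w^-},x_w)=\sum_{a,b}g_w(a,b)\,\mathbb 1\{x_{w^-}=a\}\,Z_{w,b}.$$
This is a combination of edge features of group $w$, with coefficients of $\ell_1$ norm $O(a_w)$. Now apply (7.3).

**Step 3: the second sum.** Write $e\in E_P$ as $(u,v)$, where $u$ is the parent of $v$ in the tree of $P$. Let $F_e$ be the component of $v$ in the common forest. Then $u\notin F_e$, and $v$ is the vertex of $F_e$ nearest to the root of $P$. Hence distinct edges $e$ have distinct components $F_e$.

The matrix $W(a,b)=P_{uv}(a,b)/(P_u(a)P_v(b))-1$ has entries $O(\theta_e)$ and satisfies $WP_v=0$. Thus
$$\iota_e=\mathbf e(x_u)^\top W\big(\mathbf e(x_v)-P_v\big)+O(\theta_e^2). \tag{7.4}$$

Follow parents in the tree of $Q$ from $v$ for as long as they stay in $F_e$, obtaining $v=w_0,\dots,w_J$. Put $Z_w'=\mathbf e(x_w)-A_w\mathbf e(x_{w^-})=Z_w+O(a_w)$. For $j<J$,
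$$\mathbf e(x_{w_j})-P_{w_j}=Z'_{w_j}+A_{w_j}\big(\mathbf e(x_{w_{j+1}})-P_{w_{j+1}}\big),$$
and for $j=J$ the last term is absent. Let $\Pi$ be the orthogonal projection onto zero-sum vectors. The matrix $M_j=A_{w_0}\cdots A_{w_{j-1}}\Pi$ has entries $O(\gamma^j)$, and iterating gives
$$\mathbf e(x_v)-P_v=\sum_jM_jZ_{w_j}+O\Big(\sum_j\gamma^ja_{w_j}\Big). \tag{7.5}$$
In the same way, along the entire path $u=u_0,u_1,\dots$ to the root of $Q$,
$$\mathbf e(x_u)=Q_u+\sum_iM_i'Z_{u_i},\qquad M_i'=K_{u_0}\cdots K_{u_{i-1}}\Pi=O(\gamma^i). \tag{7.6}$$

Substitute (7.5) and then (7.6) into (7.4). The term $Q_u^\top WM_jZ_{w_j}$ is a combination of edge features of group $w_j$. For $u_i\ne w_j$, the term $(M_i'Z_{u_i})^\top WM_jZ_{w_j}$ is a combination of pair features of that group. Together, their coefficients have $\ell_1$ norm $O(\theta_e\gamma^j)$. Distinct edges use disjoint sets of groups, so the resulting vector has squared $\|\cdot\|_{1,2}$-norm $O(\sum_e\theta_e^2)=O(D)$.

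It remains to bound the terms with $u_i=w_j$. If there is one, the path from $u$ enters $F_e$. Let $z_e$ be its last vertex before entering. Then $\{z_e^-,z_e\}\in E_Q$, so $A_{z_e}$ annihilates zero-sum vectors, and $K_{z_e}$ has norm $O(a_{z_e})$ on them. The matrix $K_{z_e}$ is a factor of $M_i'$ whenever $u_i\in F_e$. These terms therefore sum to $O(\theta_ea_{z_e})$. Since $z_e^-\in F_e$, the vertices $z_e$ are distinct.

By Cauchy–Schwarz, (7.2) and (7.3), the total remainder is at most a constant times
$$\sum_{e\in E_P}\Big(\theta_e^2+\theta_e\sum_j\gamma^ja_{w_j}+\theta_ea_{z_e}\Big)\lesssim D,$$
where the last summand is omitted if $z_e$ does not exist. ∎

### 7.6 Proof of Lemma 5.2

Order the vertices with parents first. Write $V$ as the Gram matrix of vectors $y_j$, so that $h_V=\|\sum_jy_j\varphi_j\|^2$. For any numbers $|z_j|\le1$,
$$\Big\|\sum_{j\in\text{group }w}z_jy_j\Big\|^2\le\|V_{ww}\|_1. \tag{7.7}$$
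Split $\sum_jy_j\varphi_j=F_1+F_2$, where
$$F_2=\sum_w\sum_{u>w}\sum_{a,b}y_{w,u,a,b}\,Z_{u,a}Z_{w,b}.$$
Grouped by $w$, the sum $F_1$ is a martingale under $Q$. By (7.7) and (F2), $\mathbb Ee^{\|F_1\|^2/6}\le2$.

For $F_2$ we use the decoupling argument of de la Peña (1994). Fix a vector $g$ and regroup by the later vertex:
$$\langle g,F_2\rangle=\sum_u\langle m_u,Z_u\rangle,\qquad m_{u,a}=\sum_{w<u}\sum_b\langle g,y_{w,u,a,b}\rangle Z_{w,b}.$$
The vector $m_u$ is determined by the coordinates before $u$. Given those coordinates, $2\langle m_u,Z_u\rangle$ is centered and bounded by $4\|m_u\|_\infty$. Hence
$$H_u:=\mathbb E\big[e^{2\langle m_u,Z_u\rangle}\mid X_{<u}\big]\le\cosh(4\|m_u\|_\infty)\le\prod_a\cosh(4m_{u,a}).$$
The product $\prod_ue^{2\langle m_u,Z_u\rangle}/H_u$ has mean one. By Cauchy–Schwarz,
$$\mathbb Ee^{\langle g,F_2\rangle}\le\Big(\mathbb E\prod_uH_u\Big)^{1/2}\le\big(\mathbb Ee^{4\langle g,\widetilde F\rangle}\big)^{1/2}.$$
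Here $\widetilde F=\sum_w\sum_{u>w}\sum_{a,b}y_{w,u,a,b}\,\xi_{u,a}Z_{w,b}$, and the $\xi_{u,a}$ are independent uniform signs, independent of $X$.

Given the signs, $\widetilde F$ is a martingale in $w$ whose increments obey (7.7). So $\mathbb Ee^{\|\widetilde F\|^2/6}\le2$. Average the last display over $g\sim N(0,I/48)$ and use Jensen's inequality:
$$\mathbb Ee^{\|F_2\|^2/96}\le\big(\mathbb Ee^{\|\widetilde F\|^2/6}\big)^{1/2}\le2.$$
Finally, $h_V/384\le\|F_1\|^2/192+\|F_2\|^2/192$, and Cauchy–Schwarz gives the claim. ∎

### 7.7 Proof of Theorem 5.3

Each execution of step 4 sets a positive weight to zero, so step 4 is executed at most $n$ times. The objective in step 2 involves marginals of $Q$ on at most eight coordinates, which message passing computes exactly. Step 2 is then a semidefinite program of size $d^{O(t)}$. Its feasible set is bounded and contains a ball of inverse polynomial radius in the symmetric matrices, centered at a small multiple of the identity. This gives the running time.

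We may assume $\Delta_t\le c_0$ for a small constant $c_0$, since otherwise the total variation bound is trivial. By Pinsker's inequality, it then suffices to prove the KL bound. No hidden constant in Steps 1–4 depends on $c_0$ or $C_1$.

Let $P_n$ be the empirical measure of the clean samples. Put $\zeta=\sqrt{d\log d/n}$, so that $\zeta\le\min\{c_0,\omega\}$. Let $\|f\|_\psi=\inf\{a>0:P(e^{f^2/a^2})\le2\}$.

**Step 1: population bounds.** Take any $Q\in\mathcal T(c^2/2)$. Write $\ell=\log(P/Q)$ and $D=P(\ell)$, and note that $D\lesssim d$. Lemma 5.1 applies with $c^2/2$ in place of $c$.

For $V\in\mathcal V$, Lemma 5.2 gives $\log Q(e^{y(h_V-Q(h_V))})\lesssim y^2$ for $|y|$ below an absolute constant. It also gives $Q(e^{(h_V-L)_+/384})\le1+2\varepsilon$. By (F3), after optimizing over $y$,
$$|P(h_V)-Q(h_V)|\lesssim\sqrt D+D,\qquad P\big((h_V-L)_+\big)\lesssim D+\varepsilon. \tag{7.8}$$

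Write $f_\beta=\langle\beta,\varphi^Q\rangle$. By Lemma 5.1, $2\ell\le f_\beta^2/384+CD$ for some $\beta$ with $\|\beta\|_{1,2}\le1$. Lemma 5.2 then gives $Q(e^{2\ell})\le2e^{CD}$. For every $\beta$ with $\|\beta\|_{1,2}\le1$, Cauchy–Schwarz yields
$$P\big(e^{f_\beta^2/768}\big)=Q\big(e^\ell e^{f_\beta^2/768}\big)\le2e^{CD/2}.$$
By Jensen's inequality, and Lemma 5.1 again,
$$\|f_\beta\|_\psi^2\lesssim1+D,\qquad\|\ell\|_\psi\lesssim\sqrt D+D. \tag{7.9}$$

**Step 2: an event that covers every $Q$.** Let $\mathcal L_j$ be the set of sums of $j$ functions, each depending on at most four coordinates. It is a union of at most $d^{4j}$ linear spaces of dimension at most $k^4j$. By (F5), there is a symmetric set $\mathcal M_j$ of functions with $\|\cdot\|_\psi\le1$ such that $\log|\mathcal M_j|\lesssim j\log d$ and
$$f\in2\|f\|_\psi\,\mathrm{conv}\,\mathcal M_j\quad\text{for all }f\in\mathcal L_j.$$
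The sub-Gaussian tail bound and a union bound show that, with probability at least $1-1/(2d)$,
$$|P_n(f)-P(f)|\lesssim\zeta\|f\|_\psi\quad\text{for all }f\in\mathcal L_{2d}. \tag{7.10}$$

Let $\mathcal H=\mathrm{conv}\{gg':g,g'\in\mathcal M_t\}$, and let $\phi(z)$ be either $z$ or $(z-L)_+$. For an integer $M\ge1$, put
$$S_M=\sup_{h\in M\mathcal H}\big|P_n(\phi\circ h)-P(\phi\circ h)\big|.$$
Each product $gg'$ satisfies $P(e^{|gg'|})\le2$. A linear functional on $\mathcal H$ attains its largest absolute value at one of these products. So (F4) and the sub-exponential moment bound give, for $0<y\le n/C$,
$$\mathbb Ee^{yS_M/M}\le\mathbb E\exp\Big(4y\max_{g,g'}\Big|\frac1n\sum_i\xi_i\,(gg')(X_i)\Big|\Big)\le2|\mathcal M_t|^2e^{Cy^2/n}.$$
Take $y=\sqrt{nt\log d}$, which is at most $c_0n$. By Markov's inequality and a union bound, with probability at least $1-1/(2d)$ we have $S_M\lesssim M\sqrt{t\log d/n}$ for both choices of $\phi$ and all $M\le Cd^2$. From now on, assume this event and (7.10). Neither involves $Q$.

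For $\beta\in\mathcal N$ we have $f_\beta\in\mathcal L_t$. By (7.9), every $V\in\mathcal V$ therefore has $h_V\in M\mathcal H$ for an integer $M\lesssim B(1+D)\lesssim d^2$. Also $B\sqrt{t\log d/n}\le2\omega$. Combining these facts with (7.8), for all $Q\in\mathcal T(c^2/2)$ and $V\in\mathcal V$,
$$|P_n(h_V)-Q(h_V)|+P_n\big((h_V-L)_+\big)\lesssim\Gamma:=\lambda_0+(1+\omega)D+\sqrt D. \tag{7.11}$$

**Step 3: the invariant.** We show by induction that the total weight removed from unreplaced samples never exceeds that removed from replaced samples. Suppose this holds at the start of a round.

Split $\mu=\mu_{\rm good}+\mu_{\rm bad}$ according to whether a sample was kept or replaced, and put $\nu=P_n-\mu_{\rm good}$. Then
$$0\le\nu\le P_n,\qquad\nu(1)\le2\varepsilon,\qquad\mu_{\rm bad}(1)\le\varepsilon,\qquad\mu=P_n-\nu+\mu_{\rm bad}.$$
By (7.10), $\mu$ gives mass at least $c^2-C\zeta-2\varepsilon\ge c^2/2$ to every configuration of every pair of coordinates. The Chow–Liu model uses the conditional probabilities of $\mu$, so $Q\in\mathcal T(c^2/2)$ and (7.11) applies. For every $V\in\mathcal V$ it gives
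$$\nu(h_V)\le2\varepsilon L+P_n\big((h_V-L)_+\big)\lesssim\Gamma,\qquad\mu_{\rm bad}(h_V)=\Lambda(V)+O(\Gamma). \tag{7.12}$$

**Step 4: the certificate.** Put $\lambda=\Lambda(V^*)+\lambda_0$, so that $\lambda\ge\max_{\mathcal V}\Lambda\ge0$. Since $P$ is a tree model and $Q$ maximizes the likelihood, $\mu(\ell)\le0$. Hence
$$D\le\big(P(\ell)-P_n(\ell)\big)+\nu(\ell)-\mu_{\rm bad}(\ell).$$
As $\ell\in\mathcal L_{2d}$, the first term is bounded by (7.9) and (7.10). For the other two, write $\ell=af_\beta+R$ with $\|\beta\|_{1,2}\le1$, $0\le a\lesssim\sqrt D$ and $\|R\|_\infty\lesssim D$. By (5.1), $f_\beta^2=h_V$ for some $V\in\mathcal V$. Cauchy–Schwarz and (7.12) give
$$D\lesssim\zeta(\sqrt D+D)+\sqrt{D\,\varepsilon(\lambda+\Gamma)}+\varepsilon D.$$
Since $\zeta,\varepsilon\le c_0$, it follows that
$$D\lesssim\zeta^2+\varepsilon\lambda+\varepsilon\lambda_0+\varepsilon(1+\omega)D+\varepsilon\sqrt D.$$
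Now $\varepsilon\lambda_0\le\Delta_t^2$ and $\varepsilon(1+\omega)\le2c_0$. Absorbing the last two terms, at the cost of an additive $O(\varepsilon^2)$, we obtain
$$D\lesssim\Delta_t^2+\varepsilon\lambda. \tag{7.13}$$

**Step 5: stopping or making progress.** If the algorithm stops, then $\lambda\le(C_1+1)\lambda_0$. By (7.13), $D\lesssim C_1\Delta_t^2$, as required.

Otherwise, $\Lambda^*:=\Lambda(V^*)>C_1\lambda_0$ and $\lambda\le2\Lambda^*$. We have $\Delta_t\lesssim\lambda_0$, because $\zeta\le\omega$ and $\sqrt{\varepsilon\omega}\le\varepsilon+\omega$. We also have $(1+\omega)\Delta_t^2\le\Delta_t+\omega\lesssim\lambda_0$ and $\varepsilon\le\lambda_0$. Substituting (7.13) into the definition of $\Gamma$ gives
$$\Gamma\lesssim\lambda_0+c_0\lambda+\sqrt{\lambda_0\lambda}\lesssim\big(C_1^{-1/2}+c_0\big)\Lambda^*,$$
with hidden constants independent of $C_1$ and $c_0$. Choose $C_1$ large and $c_0$ small. For the score $s=(h_{V^*}-L)_+$, (7.11) and (7.12) then give
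$$\mu_{\rm good}(s)\le P_n(s)\le\Lambda^*/4,\qquad\mu_{\rm bad}(s)\ge\mu_{\rm bad}(h_{V^*})-\varepsilon L\ge3\Lambda^*/4.$$
So step 4 of the algorithm is well defined and removes more weight from replaced samples than from unreplaced ones. The invariant persists. The algorithm must therefore end at its step 3, with the claimed guarantee. ∎

### 7.8 Auxiliary Results

**(F1)** (Brualdi, 1969.) For spanning trees $G,G'$ on the same vertices, there is a bijection $\pi:G'\setminus G\to G\setminus G'$ such that $G-\pi(e)+e$ is a spanning tree for every $e$. Equivalently, $\pi(e)$ lies on the path in $G$ between the ends of $e$.

**(F2)** (Pinelis, 1994, Theorem 3.5.) Let $F$ be the final value of a Euclidean martingale started at zero, whose increments have norms at most constants $b_w$ with $\sum_wb_w^2\le1$. Then $\Pr(\|F\|\ge z)\le2e^{-z^2/2}$. Integrating gives $\mathbb Ee^{\|F\|^2/6}\le2$.

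**(F3)** (Donsker–Varadhan inequality.) For every function $f$, $P(f)\le\mathrm{KL}(P\|Q)+\log Q(e^f)$.

**(F4)** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let $\Phi$ be nonnegative, convex and increasing, and let $\xi_i$ be independent uniform signs. For a bounded class of functions $h$,
$$\mathbb E\,\Phi\Big(\sup_h|P_n(\phi\circ h)-P(\phi\circ h)|\Big)\le\mathbb E\,\Phi\Big(4\sup_h\Big|\frac1n\sum_i\xi_ih(X_i)\Big|\Big).$$

**(F5)** The unit ball of a $p$-dimensional normed space has a symmetric $1/2$-net of size at most $2\cdot5^p$, by a volume argument. The ball lies in twice the convex hull of any finite $1/2$-net, because successive approximation writes each of its points as $\sum_{i\ge0}2^{-i}z_i$ with $z_i$ in the net.
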